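\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{The optimal convergence time in the controlled Hegselmann--Krause dynamics is hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
Keywords: opinion dynamics, Hegselmann--Krause model, strategic agents, inapproximability\\
MSC: 91D10, 93C55, 68Q17
\end{center}

\begin{abstract}
\noindent
We consider the one-dimensional Hegselmann--Krause model with $n$ non-strategic agents and a fixed number $m\ge1$ of strategic agents, who try to make the system converge early. Kurz gave a greedy strategy that needs $O(n^2)$ steps and asked for efficient algorithms that determine the optimal convergence time $\opt$ of a given system. We show that the corresponding decision problem is NP-complete. Moreover, for each fixed $0<\varepsilon<\frac12$ it is NP-hard to distinguish $\opt\le n^{\varepsilon}$ from $\opt>n^{1-\varepsilon}$. We also show that the greedy strategy needs only $O(n\cdot\opt^2)$ steps. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can lower the exponent of $n$ in this guarantee, even if $\opt^2$ is replaced by an arbitrary fixed power of $\opt$.
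\end{abstract}

\section{Introduction}

In the bounded confidence model of Hegselmann and Krause \cite{hk}, each of $n$ agents holds a real opinion and repeatedly replaces it by the mean of all opinions within distance $1$. After finitely many steps nobody moves any more. The worst-case order of this convergence time is now known. The upper bound $O(n^3)$ was proven in \cite{bbcn,mt}. Wedin and Hegarty \cite{wh} gave an example needing $\Omega(n^2)$ steps, and Ye and Goel \cite{yg} recently gave one needing $\Omega(n^3)$ steps.

Strategic agents, which may announce any opinion at any time, were added to the model in \cite{campaign}. Kurz \cite{kurz} used them to shorten the convergence time. He showed that a single strategic agent, following a simple greedy rule, enforces convergence within $O(n^2)$ steps, and that some systems need $\Omega(n^{2/3})$ steps whatever this agent does. For two particular families he designed strategies that need only $O(n^{3/4})$ steps. He then posed the challenge of finding (practically) efficient exact algorithms for the optimal convergence time $\opt$ of an arbitrary given system.

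There is experimental evidence that such control problems are difficult. In \cite{campaign}, where the objective is to move many opinions into a target interval, integer programming left instances with $11$ agents unsolved. However, we know of no hardness proof for either objective. NP-hardness is known for several problems of influencing linear opinion dynamics on a prescribed network, see e.g.\ \cite{gtt,cl}. There the network is part of the input and can encode a vertex cover instance, whereas our input is just a list of points on a line.

Here we determine how far the greedy strategy can be improved by efficient algorithms, up to factors $n^\varepsilon$ and powers of $\opt$. Let the number $m\ge 1$ of strategic agents be fixed. The greedy strategy turns out to need $O(n\cdot\opt^2)$ steps (Theorem~\ref{thm_greedy}). Our main result is that, for each fixed $0<\varepsilon<\frac12$, it is NP-hard to distinguish systems with $\opt\le n^\varepsilon$ from systems with $\opt>n^{1-\varepsilon}$ (Theorem~\ref{thm_main}). So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $O(n^{1-\varepsilon}\cdot\opt^c)$ steps for any constant $c$.

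Our construction uses three earlier ideas. Two are from \cite{kurz}: a light cluster between two heavy ones resists a strategic agent for a long time, and a strategic agent can attend to only one of many distant groups in each step. Gaps slightly longer than $1$ that close at planned times, with cluster sizes chosen to balance the forces, also appear in \cite{yg}. The problem we reduce from is due to Yu, Hoogeveen, and Lenstra \cite{yhl}.

Section~\ref{sec_model} fixes the model and collects some general observations. Section~\ref{sec_main} contains the guarantee for the greedy strategy and the lower bound. We close with open problems in Section~\ref{sec_conclusion}.

\section{Controlled Hegselmann--Krause systems}
\label{sec_model}

An \emph{HK system} consists of a set $N$ of $n$ non-strategic agents with starting opinions $x_i(0)\in\mathbb R$ and a set $S$ of $m$ strategic agents. A \emph{control} is a choice of the opinions $x_s(t)\in\mathbb R$ for $s\in S$ and $t=0,1,\dots$. Agent $i\in N$ \emph{sees} agent $j\in N\cup S$ at time $t$ if $|x_i(t)-x_j(t)|\le1$. With $\mathcal N_i(t)$ denoting the set of agents seen by $i$, including $i$ itself, \emph{step $t$} is the update
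\begin{equation}
\label{eq_hk}
x_i(t+1)=\frac{1}{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\qquad(i\in N).
\end{equation}
Under every control the non-strategic agents keep their order and move by at most $1$ per step, see \cite[Section~2]{kurz}. A set of non-strategic agents with a common opinion is called a \emph{cluster}. Clusters never split.

\begin{definition}
The system has \emph{converged} at time $t$ if any two non-strategic opinions are equal or differ by more than $1$. The \emph{convergence time} of a control is the first such $t$. By $\opt$ we denote its minimum over all controls.
\end{definition}

Throughout, $m\ge1$ is fixed, and implied constants may depend on it. In algorithmic statements the input lists $n$ rational starting opinions, one for each agent. In particular, cluster sizes are not encoded in binary. A step multiplies a common denominator of the current opinions by at most $(n+m)!$, so a finite rational control can be simulated exactly in polynomial time.

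The gaps longer than $1$ divide the non-strategic agents into \emph{components}. The \emph{width} of a component is the length of the interval spanned by its opinions, and $w(t)$ denotes the sum of all widths at time $t$. Equivalently, $w(t)$ is the total length of those gaps between consecutive non-strategic opinions that have length at most $1$.

The \emph{greedy strategy} of \cite{kurz} parks all strategic agents out of sight, say at $\min_i x_i(0)-2$, with one exception. If the system has not converged and no component has width in $(0,1]$, then it chooses a component of width larger than $1$ and places one strategic agent at distance $1$ to the right of the leftmost opinion of this component. We recall the short analysis.

\begin{proposition}[Kurz \cite{kurz}]
\label{prop_kurz}
From any time $t$ on, the greedy strategy needs at most $(n+1)w(t)+n-1$ further steps. In particular, its convergence time is at most $(n+2)(n-1)$.
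\end{proposition}
\begin{proof}
The members of a component see only opinions in the interval spanned by that component. So they stay in this interval and $w$ does not increase. A component of width in $(0,1]$ becomes a cluster in one step. This lowers the number of distinct opinions and thus happens in at most $n-1$ steps. In every other step before convergence, the left end of the chosen component advances by at least $\frac1{n+1}$. Finally, $w(0)\le n-1$.
\end{proof}

Since influence travels at bounded speed, two controls can lead to different opinions only near the places where they act. This has the following consequence.

\begin{proposition}
\label{prop_local}
Consider a control under which at most one strategic agent is seen in each step. Then $w(t)\le(m+1)\,t\,(4t+2)$ at time $t=\opt$.
\end{proposition}
\begin{proof}
Let $x$ be the trajectory of the given control and $\tilde x$ that of an optimal one. Let $C_r$ be the set of strategic opinions that are seen, in either trajectory, in one of the steps $0,\dots,r-1$. Then $|C_r|\le(m+1)r$. We claim that for $i\in N$ with $x_i(r)\ne\tilde x_i(r)$, both opinions are within distance $2r$ of $C_r$.

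For $r=0$ there is no such agent. Suppose that $x_i(r+1)\neq\tilde x_i(r+1)$. If $x_i(r)\ne\tilde x_i(r)$, then both are within $2r$ of $C_r$. Otherwise, in one of the trajectories, agent $i$ sees at time $r$ a strategic agent or an agent $j\in N$ with $x_j(r)\ne\tilde x_j(r)$. In each case $x_i(r)$ and $\tilde x_i(r)$ are within $2r+1$ of $C_{r+1}$. As agents move by at most $1$, the claim follows.

If $0<|x_i(t)-x_j(t)|\le1$ for $i,j\in N$, then one of these two agents has a different opinion in $\tilde x(t)$, because $\tilde x$ has converged. So all gaps contributing to $w(t)$ lie within distance $2t+1$ of $C_t$.
\end{proof}

\begin{proposition}
\label{prop_np}
The problem of deciding whether $\opt\le t$, for a given HK system and a given integer $t$, is in NP.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop_kurz} we may assume $t\le(n+2)(n-1)$. A certificate states, for each time up to $t$ and each pair of agents, whether the difference of their opinions lies in $(-\infty,-1)$, $[-1,1]$, or $(1,\infty)$. Given these data, (\ref{eq_hk}) is linear, and convergence at time $t$ means that certain opinions are equal. We obtain polynomially many linear equations and strict or weak linear inequalities, whose solvability can be tested in polynomial time.
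\end{proof}

\section{Limits to lowering the convergence time efficiently}
\label{sec_main}

We first compare the greedy strategy with an optimal control of the same system.

\begin{theorem}
\label{thm_greedy}
The greedy strategy can be computed in polynomial time, and its convergence time $G$ satisfies $G\le7(m+1)(n+1)\cdot\opt^2$. Moreover, $G\in O(n^{3/2}\cdot\opt)$.
\end{theorem}
\begin{proof}
The strategy is obtained by simulating $O(n^2)$ steps, and its placements introduce no new denominators. If $\opt=0$, then $G=0$. For $t=\opt\ge1$, Propositions~\ref{prop_kurz} and~\ref{prop_local} give
\[
G\le t+(n+1)(m+1)\,t\,(4t+2)+n-1\le7(m+1)(n+1)t^2 .
\]
Multiplying by the bound $G\le(n+2)(n-1)$ and taking the square root yields the last statement.
\end{proof}

The rest of this section shows that the factor $n$ in the first bound is essentially unavoidable. We start with a scheduling problem, which will describe how the strategic agents have to divide their attention.

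\begin{definition}
A \emph{job list} consists of \emph{single jobs} $(d)$ and \emph{double jobs} $(d,\ell)$, with integers $d\ge0$ and $\ell\ge3$. A \emph{schedule} assigns to every job a step $a\in\{0,\dots,d\}$, and to every double job a further step $b\in\{0,\dots,a+\ell\}$, such that no step is assigned more than $m$ times in total. It is \emph{tight} if $b=a+\ell$ for all double jobs.
\end{definition}

Yu, Hoogeveen, and Lenstra \cite{yhl} proved that the following problem, called restricted numerical 3-dimensional matching (RN3DM), is strongly NP-complete. Given integers $c_1,\dots,c_q$ with sum $q(q+1)$, are there permutations $\lambda,\mu$ of $\{1,\dots,q\}$ with $\lambda(j)+\mu(j)=c_j$ for all $j$? (The condition is usually written as $v_j+\lambda(j)+\mu(j)=e$.) We may assume $q\ge3$ and $2\le c_j\le2q$, as all other instances are trivial.

\begin{lemma}
\label{lemma_schedule}
For such an instance let $I_i=\{iq,\dots,iq+q-1\}$, where $i=0,1,2$, and consider the job list with
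\begin{enumerate}
\item[(a)] a double job $(q-1,\,q-1+c_j)$ for each $1\le j\le q$,
\item[(b)] $(m-1)q$ double jobs $(q-1,\,q)$, and
\item[(c)] one single job $(d)$ for each $d\in I_1$ and $m-1$ single jobs $(d)$ for each $d\in I_2$.
\end{enumerate}
If the instance is solvable, then there is a tight schedule. Otherwise there is no schedule at all.
\end{lemma}
\begin{proof}
Given $\lambda$ and $\mu$, assign $a_j=q-\lambda(j)$ and $b_j=2q-1+\mu(j)$ to the $j$th job in (a). For each $a\in I_0$ assign $a$ and $a+q$ to $m-1$ of the jobs in (b). Assign $d$ to each single job $(d)$. This is a tight schedule.

Conversely, consider any schedule, and let $\sigma_i=\sigma_0+iq^2$ be the sum of the elements of $I_i$. The steps $a$ of the $mq$ double jobs use each element of $I_0$ exactly $m$ times, so their sum is $m\sigma_0$. Hence the sum of the steps $b$ is at most
\[
m\sigma_0+2q^2+(m-1)q^2=(m-1)\sigma_1+\sigma_2 .
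\]
The steps of the single jobs sum to at most $\sigma_1+(m-1)\sigma_2$. So all $3mq$ assigned steps sum to at most $m(\sigma_0+\sigma_1+\sigma_2)$. This is the least possible sum of $3mq$ non-negative integers none of which occurs more than $m$ times. It is attained only if each element of $I_0\cup I_1\cup I_2$ occurs exactly $m$ times. Thus this is the case, the schedule is tight, and every single job $(d)$ receives step $d$.

It follows that the steps $b$ use each element of $I_1$ exactly $m-1$ times and each element of $I_2$ once. The $(m-1)q$ jobs in (b) have $b=a+q\in I_1$, so they take all these places in $I_1$. Therefore their steps $a$ use each element of $I_0$ exactly $m-1$ times. For the jobs in (a), the $a_j$ then run through $I_0$ and the $b_j$ through $I_2$. So $\lambda(j)=q-a_j$ and $\mu(j)=b_j-2q+1$ are permutations with $\lambda(j)+\mu(j)=c_j$.
\end{proof}

Next we turn a job list into an HK system. The building block is a \emph{switch}. It has three very heavy clusters, separated by two gaps slightly longer than $1$, with a light cluster in each gap. The left gap, the \emph{fuse}, shrinks at a rate that the strategic agents can hardly change. The right gap, the \emph{button}, keeps almost the same length, but one strategic agent can close it in one step. If this is done in time, the switch converges a few steps later. If only the fuse closes, a light cluster is caught between two heavy ones for a very long time. In a double job, closing the first button starts the fuse of a second switch.

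To be precise, fix a non-empty job list and an integer $T$ with $T\ge d+5$ for all single jobs and $T\ge d+\ell+5$ for all double jobs. Set
\[
K=mT,\qquad \eta=\frac1{100T},\qquad g=\frac{16}{15}\left(1+\frac{\eta}{K}\right),
\]
so that $\frac{16}{15}<g<1.07$. A large integer $W$ will be chosen below. A \emph{switch at position $p$ with parameter $u_0$} consists of the following five clusters. It is either \emph{ordinary} or \emph{leading}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
cluster & $X$ & $P$ & $Y$ & $Q$ & $Z$\\
\midrule
starting opinion & $p$ & $p+\frac23$ & $p+1+\frac{u_0}{W}$ & $p+\frac85$ & $p+2+\frac{u_0+1/5}{W}$\\
size (ordinary) & $W$ & $117K$ & $2W$ & $45K$ & $3W$\\
size (leading) & $W$ & $126K$ & $2W$ & $70K$ & $3W$\\
\bottomrule
\end{tabular}
\end{center}
We number the jobs by $j=0,1,\dots$ and represent job $j$ by a \emph{gadget}.
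\begin{itemize}
\item For a single job $(d)$, it is an ordinary switch at $7j$ with $u_0=84K(d+\frac12)$.
\item For a double job $(d,\ell)$, it consists of a leading switch at $7j$ with $u_0=84K(d+\frac12)$, an ordinary switch at $7j+2+g$ with $u_0=84K(\ell-\frac52)$, and a cluster $R$ of $105K$ agents at $7j+2+\frac g4$.
\end{itemize}
The clusters $X$, $Y$, $Z$ are called \emph{blocks}. Let $L$ be the number of all agents outside the blocks, including the strategic ones. It does not depend on $W$. We choose any integer $W\ge700T^2L^2$ and set
\[
\delta=\frac LW,\qquad \rho_t=(T+2t)\delta,\qquad \theta=\frac{W}{300L}.
\]
Then $T\le\theta$, and $\rho_t\le\frac1{100}$ for all $t\le\theta$. Two facts hold under every control.
\begin{enumerate}
\item[(F1)] An agent that sees a block moves to within $2\delta$ of the mean opinion of the block members it sees. Indeed, it sees at least $W$ block members and at most $L$ other agents, and the latter are within distance $2$ of that mean.
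\item[(F2)] Up to time $T$, agents of different gadgets do not see each other. Indeed, gadget $j$ starts inside $[7j,7j+5.1]$ and each cluster has at least $45K$ members. As long as the gadgets do not interact, the interval spanned by a gadget grows by at most $\frac m{45K}=\frac1{45T}$ per step at each end.
\end{enumerate}

Writing $X(t),Y(t),Z(t)$ for the opinions of the blocks of a switch, we put
\[
u(t)=W\bigl(Y(t)-X(t)-1\bigr),\qquad v(t)=W\bigl(Z(t)-Y(t)-1\bigr).
\]
Thus $u(0)=u_0\ge42K$ and $v(0)=\frac15$. The fuse is \emph{closed} at time $t$ if $u(t)\le0$, and the button is \emph{closed} if $v(t)\le0$. Otherwise they are \emph{open}. The switch \emph{fires} at the first time $\tau\ge1$ at which one of them is closed, where $\tau=\infty$ is allowed for now. The time and the manner of firing determine the motion of a switch up to small errors.

\begin{lemma}
\label{lemma_coarse}
Under every control and for all $t\le\theta$, each cluster of a switch at position $p$ is within $\rho_t$ of its \emph{reference position}, which is $p$ plus the entry in the following table.
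\begin{center}
\upshape
\begin{tabular}{llccccc}
\toprule
closed at time $\tau$ & time & $X$ & $P$ & $Y$ & $Q$ & $Z$\\
\midrule
(all cases) & $t\le\tau$ & $0$ & $2/3$ & $1$ & $8/5$ & $2$\\
\midrule
fuse only & $t=\tau+1$ & $2/3$ & $2/3$ & $2/3$ & $8/5$ & $2$\\
 & $t\ge\tau+2$ & $2/3$ & $2/3$ & $2/3$ & $4/3$ & $2$\\
\midrule
button only & $t=\tau+1$ & $0$ & $2/3$ & $8/5$ & $8/5$ & $8/5$\\
 & $t=\tau+2$ & $0$ & $4/3$ & $8/5$ & $8/5$ & $8/5$\\
 & $t\ge\tau+3$ & $0$ & $8/5$ & $8/5$ & $8/5$ & $8/5$\\
\midrule
both & $t=\tau+1$ & $2/3$ & $2/3$ & $4/3$ & $8/5$ & $8/5$\\
 & $t\ge\tau+2$ & $61/45$ & $61/45$ & $61/45$ & $61/45$ & $61/45$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
We use induction on $t$, for all switches simultaneously. For $t=0$ the claim follows from $u_0+\frac15\le84KT\le LT$.

Assume the claim at time $t$, and note that $2\rho_t<\frac1{15}$. The intervals $[p,p+2]$ of different switches are at least $\frac{16}{15}$ apart, so clusters of different switches do not see each other. In each row of the table, the distance between a cluster and a block differs from $1$ by at least $\frac1{15}$, except for the pairs $X,Y$ and $Y,Z$ in the first row. These pairs do not see each other before time $\tau$, and at time $\tau$ the first column says which of them do. So the table determines the blocks seen by each cluster. Averaging their reference positions with the weights $1,2,3$ for $X,Y,Z$ gives the entry for time $t+1$ in every case. By (F1) the new error is at most $\rho_t+2\delta=\rho_{t+1}$.
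\end{proof}

To find out when and how a switch fires, we follow its blocks on the scale $1/W$. We say that a strategic agent \emph{visits} the switch at $p$ in step $t$ if its opinion at time $t$ lies in $[p-\frac1{50},\,p+3+\frac1{50}]$. These intervals are pairwise disjoint, since the positions of two switches differ by at least $2+g>3+\frac1{25}$. The switch is \emph{pressed} if it has exactly one visitor and this visitor is at $p+\frac32$. A cluster $R$ is \emph{in place} at time $t$ if it is within $\rho_t$ of its starting opinion.

\begin{lemma}
\label{lemma_fine}
Consider a switch and a time $t<\min\{\tau,T\}$ at which one of the following holds:
\begin{enumerate}
\item[(A)] the switch is ordinary and none of its blocks sees a cluster $R$;
\item[(B)] the switch is leading and the cluster $R$ of its gadget is in place;
\item[(C)] the switch is the ordinary switch of a double job and the cluster $R$ of its gadget is in place.
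\end{enumerate}
Then $u(t+1)-u(t)$ is within $2m$ of $-84K$ in cases (A) and (B), and within $2m$ of $0$ in case (C). If the switch is not visited in step $t$, then $-2\eta\le v(t+1)-v(t)\le12\eta$, and in case (B) this difference is positive. If the switch is pressed, then $v(t+1)-v(t)\le12\eta-\frac5{12}$.
\end{lemma}
\begin{proof}
Consider a block of the switch, of size $\beta W$. It sees no other block. Let $l\le L$ be the number of agents outside the block that it sees, and let $F$ be the sum of their opinions minus $l$ times the opinion of the block. Then $|F|\le L$, and $W$ times the displacement of the block equals $\frac{WF}{\beta W+l}$. This differs from $F/\beta$ by at most $L\delta$.

In $F$ we now replace all non-strategic opinions by the reference positions, using the starting opinion for $R$. This changes $F$ by at most $2L\rho_t\le6TL\delta$. So the total error is at most $7TL^2/W\le\eta$.

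By Lemma~\ref{lemma_coarse} and (F2), the light clusters are seen as follows: $P$ by $X$ and $Y$, $Q$ by $Y$ and $Z$, and $R$ by $Z$ in case (B) and by $X$ in case (C). Since $105K\cdot\frac g4=28(K+\eta)$, their contributions to $F/\beta$ are:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\toprule
 & $X$ & $Y$ & $Z$\\
\midrule
(A) & $78K$ & $\frac{-39K+27K}{2}=-6K$ & $\frac{-18K}{3}=-6K$\\
(B) & $84K$ & $\frac{-42K+42K}{2}=0$ & $\frac{-28K+28(K+\eta)}{3}=\frac{28}{3}\eta$\\
(C) & $78K-84(K+\eta)=-6K-84\eta$ & $-6K$ & $-6K$\\
\bottomrule
\end{tabular}
\end{center}
Each strategic agent seen by the block contributes at most $1.01/\beta$ in absolute value. The statement on $u$ follows from $1.01\cdot\frac32m+84\eta+2\eta\le2m$.

The blocks $Y$ and $Z$ see no strategic agents other than visitors. So without a visit, $v(t+1)-v(t)$ is within $2\eta$ of $\frac{28}3\eta$ in case (B), and within $2\eta$ of $0$ otherwise. A visitor at $p+\frac32$ contributes $\frac14$ for $Y$ and $-\frac16$ for $Z$, and hence $-\frac5{12}$ to this difference.
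\end{proof}

The small positive drift in case (B) is the reason for choosing $g$ slightly larger than $\frac{16}{15}$. It prevents the strategic agents from almost closing a leading button and letting the error terms close it later.

We define the \emph{expiry time} $\tau^*$ of a switch as follows. For the switch of a single job and for a leading switch, $\tau^*=d+1$. For the ordinary switch of a double job, $\tau^*$ is defined only if the leading switch fires with its button closed. If that happens at time $\tau_1$, then $\tau^*=\tau_1+\ell$.

\begin{lemma}
\label{lemma_timing}
Under every control, each switch with an expiry time has the following properties:
\begin{enumerate}
\item[(1)] $\tau\le\tau^*\le T-4$, and if $\tau<\tau^*$, then the fuse is open at time $\tau$;
\item[(2)] Lemma~\ref{lemma_fine} applies at every time $t<\tau$.
\end{enumerate}
If a leading switch fires at time $\tau_1$ with its button closed, then for $\tau_1+3\le t\le T$ the cluster $R$ of its gadget is within $\rho_t$ of the reference position of its block $Z$.
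\end{lemma}
\begin{proof}
Within $T$ steps, the error terms for $u$ in Lemma~\ref{lemma_fine} add up to at most $2mT=2K$. For the switch of a single job, (F2) shows that case (A) holds at all times $t<\min\{\tau,T\}$. Hence
\begin{equation}
\label{eq_fuse}
\left|u(t)-84K\left(d+\tfrac12-t\right)\right|\le2K\qquad\text{for }t\le\min\{\tau,d+1\}.
\end{equation}
In this range $u(t)$ is positive for $t\le d$ and negative for $t=d+1$. This gives (1) and (2).

Now consider a double job. We shift its leading switch to position $0$ and use the indices $1$ and $2$ for the leading and the ordinary switch. Let $\varphi=\tau_2$ if the second switch fires with its fuse closed, and $\varphi=\infty$ otherwise. Put $s=\min\{\tau_1,\varphi,d+1\}$.

For $t\le s$ the blocks $X_1,Y_1,Z_1,X_2$ have the reference positions $0,1,2,2+g$, and those of $Y_2,Z_2$ are at least $3+g$. If $R$ is in place at such a time, then it sees exactly the blocks $Z_1$ and $X_2$. The weighted mean of their reference positions is $2+\frac g4$. So (F1) shows inductively that $R$ is in place for all $t\le s+1$.

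Therefore case (C) holds for the second switch at all times $t<\min\{\tau_2,s+2\}$, and $u_2(t)\ge42K-2K>0$ for $t\le\min\{\tau_2,s+2\}$. This implies $\varphi>s+2$, and so $s=\min\{\tau_1,d+1\}$. Case (B) holds for the first switch at all times $t<s$, which gives (\ref{eq_fuse}) for it. Hence $\tau_1=s$, and (1) and (2) hold for the first switch.

Suppose now that the first button is closed at time $\tau_1$. At time $\tau_1+1$ the cluster $R$ is still in place. By Lemma~\ref{lemma_coarse} and $\varphi>\tau_1+2$, it sees exactly the blocks $Y_1$, $Z_1$, and $X_2$. The weighted mean of their reference positions is
\[
\tfrac16\left(2\cdot\tfrac85+3\cdot\tfrac85+2+g\right)\qquad\text{or}\qquad\tfrac16\left(2\cdot\tfrac43+3\cdot\tfrac85+2+g\right),
\]
depending on whether the first fuse was open or closed at time $\tau_1$. Both numbers lie in $[1.75,1.85]$. So at time $\tau_1+2$ the cluster $R$ is out of sight of the second switch and sees the same blocks as $Z_1$. By (F1) and induction, it is within $\rho_t$ of the reference position of $Z_1$ for $\tau_1+3\le t\le T$, and thus stays out of sight of the second switch.

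Consequently, at times $t<\min\{\tau_2,T\}$ the second switch is in case (C) if $t\le\tau_1+1$ and in case (A) otherwise. This yields
\[
\left|u_2(t)-84K\left(\ell-\tfrac52-\max\{0,\,t-\tau_1-2\}\right)\right|\le2K\qquad\text{for }t\le\min\{\tau_2,T\}.
\]
In this range $u_2(t)$ is positive for $t<\tau_1+\ell$ and negative for $t=\tau_1+\ell$. Since $\tau_1+\ell\le d+1+\ell\le T-4$, we obtain (1) and (2) for the second switch.
\end{proof}

We can now relate schedules and controls.

\begin{lemma}
\label{lemma_reduction}
If the job list has a tight schedule, then the constructed system satisfies $\opt\le T$. If the job list has no schedule, then $\opt>\theta$.
\end{lemma}
\begin{proof}
Given a tight schedule, we press the first (or only) switch of each job in step $a$, and the second switch of each double job in step $b$. This takes at most $m$ strategic agents per step. Unused strategic agents are parked at $-2$.

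Consider a switch that is pressed in step $e$ and has an expiry time $\tau^*\ge e+1$. If $\tau\le e$, then its fuse is open at time $\tau$ by Lemma~\ref{lemma_timing}, and $v(\tau)\ge\frac15-2\eta T>0$ by Lemma~\ref{lemma_fine}, which is a contradiction. Hence $\tau>e$, and
\[
v(e+1)\le\tfrac15+12\eta T-\tfrac5{12}<0 .
\]
So the switch fires at time $e+1$ with its button closed. This applies to the first switch of each job, because $a\le d$. It then applies to the second switch of a double job, whose expiry time is $a+1+\ell=b+1$.

All switches have thus fired, with closed buttons, by time $T-4$. By Lemmas~\ref{lemma_coarse} and~\ref{lemma_timing}, at time $T-1$ the non-strategic agents form groups of diameter at most $\frac1{50}$ that are more than $1$ apart. No strategic agent is in sight, so each group becomes a cluster in the next step. Hence $\opt\le T$.

Conversely, suppose that the system has converged at a time $t_0\le\theta$ under some control. If a switch has $\tau\ge t_0$, or fires with only its fuse closed, then the reference positions of its clusters $Q$ and $Z$ at time $t_0$ have distance $\frac25$ or $\frac23$. By Lemma~\ref{lemma_coarse} this contradicts convergence. So every switch fires with its button closed, and Lemma~\ref{lemma_timing} applies to all switches.

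A leading switch is visited in step $a=\tau_1-1\le d$, since otherwise $v(\tau_1)>v(\tau_1-1)>0$. An ordinary switch is visited in some step before $\tau$, since otherwise $v(\tau)\ge\frac15-2\eta T>0$. For a single job this gives a step $a\le\tau^*-1=d$. For a double job it gives a step $b\le\tau_1+\ell-1=a+\ell$. A strategic agent visits at most one switch per step, so no step has been chosen more than $m$ times. We have found a schedule.
\end{proof}

We remark that one switch already shows that the greedy strategy can lose a factor of order $n$. Take the single job $(0)$ and $T=5$, so that $\opt\le5$. In step $0$ the greedy strategy places its agent at $p+1$, where it is not seen by $Z$ and contributes $0$ for $Y$ in the computation of Lemma~\ref{lemma_fine}. So only the fuse closes, and convergence takes more than $\theta\in\Omega(n)$ steps as $W$ grows.

Since $T$ and $L$ do not depend on $W$, we can make the gap in Lemma~\ref{lemma_reduction} almost as large as the number of agents.

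\begin{theorem}
\label{thm_main}
Let $m\ge1$ and $0<\varepsilon<\frac12$ be fixed. For one-dimensional HK systems with $n$ non-strategic and $m$ strategic agents, it is NP-hard to distinguish between
\[
\opt\le n^{\varepsilon}\qquad\text{and}\qquad\opt>n^{1-\varepsilon}.
\]
This holds even if the starting opinions lie in $[0,n^\varepsilon]$ and have a common denominator of at most $n^2$.
\end{theorem}
\begin{proof}
Given an instance of RN3DM, take the job list of Lemma~\ref{lemma_schedule}. It has $mq$ single and $mq$ double jobs. Since $q\ge3$ and $c_j\le2q$, we may choose $T=5q$. Then $L=m+625mqK\in O(q^2)$. Put
\[
M=700T^2L^2\qquad\text{and}\qquad W=M^{\lceil1/\varepsilon\rceil}.
\]
The system has $3mq$ switches and $n=18mqW+L-m$ non-strategic agents, so $W\le n\le19mqW$. In particular, $n$ is polynomial in $q$, and $M\le n^\varepsilon$. The starting opinions lie in $[0,14mq]\subseteq[0,M]$ and have the common denominator $1500TKW\le W^2\le n^2$. So the system can be written down in polynomial time.

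If the instance is solvable, then Lemmas~\ref{lemma_schedule} and~\ref{lemma_reduction} give $\opt\le T\le M\le n^\varepsilon$. Otherwise they give
\[
\opt>\frac{W}{300L}\ge\frac{n}{5700\,mqL}\ge\frac nM\ge n^{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor_main}
Let $m\ge1$ be fixed.
\begin{enumerate}
\item[(1)] Deciding whether $\opt\le t$, for a given HK system and a given integer $t$, is NP-complete.
\item[(2)] Let $0<\varepsilon<1$ and $c\ge1$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes for every HK system a control with convergence time in $O(n^{1-\varepsilon}\cdot\opt^c)$, or even an upper bound for $\opt$ of this order.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from Theorem~\ref{thm_main} and Proposition~\ref{prop_np}. For (2), a control yields an upper bound by simulation. So suppose that we can compute a number $U$ with $\opt\le U\le Cn^{1-\varepsilon}\opt^c$ in polynomial time, where $C$ is a constant. Apply Theorem~\ref{thm_main} with $\varepsilon'=\varepsilon/(c+2)$. If $\opt\le n^{\varepsilon'}$, then $U\le Cn^{1-2\varepsilon'}$, which is at most $n^{1-\varepsilon'}$ for large $n$. If $\opt>n^{1-\varepsilon'}$, then $U>n^{1-\varepsilon'}$. So $U$ separates the two cases for all but finitely many of the instances in Theorem~\ref{thm_main}.
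\end{proof}

\section{Conclusion}
\label{sec_conclusion}

For a fixed number of strategic agents, the greedy strategy of \cite{kurz} needs $O(n\cdot\opt^2)$ steps. Unless $\mathrm P=\mathrm{NP}$, the least exponent $\gamma$ for which a polynomial-time algorithm can guarantee $O(n^{\gamma}\cdot\opt^{c})$ steps, for some constant $c$, is therefore exactly $1$. Under the same assumption, the exact algorithms asked for in \cite{kurz} cannot have polynomial worst-case running time, even for one strategic agent. Of course, they may still perform well on typical instances.

For the usual approximation ratio, that is for $c=1$, a gap remains. A ratio of $O(n^{3/2})$ is achievable, while $O(n^{1-\varepsilon})$ is NP-hard. We do not know the correct exponent.

Our systems consist of many components, and the interval they occupy grows with $n$, although only like $n^\varepsilon$. Is the problem still hard if all opinions lie in an interval of fixed length? There Proposition~\ref{prop_kurz} gives a ratio of $O(n)$. The construction also needs starting opinions that are placed with a precision of roughly $1/n$, so it says nothing about systems perturbed on a coarser scale.

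Finally, one may let $m$ grow with $n$. For $m=9n$ we always have $\opt\le2$ by \cite{kurz}. It would be interesting to know how the best efficiently achievable ratio for $m=n^\alpha$ depends on $\alpha\in(0,1)$.

\end{document}
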